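\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,a4wide}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Selecting Groups by Vitality Indices: Synergy and Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group vitality index scores a set of nodes by the damage that its removal does to a network.
We ask whether an efficient algorithm can guarantee a much better group of size $k$ than the $k$ individually most central nodes.
We study all indices that satisfy Anonymity, Isolated Node, Locality and Diminishing Returns, a class that contains Degree and Attachment Centrality.
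Let $\sigma$ be the worst-case ratio between the centrality of a group and the sum of the centralities of its members.
We prove that the $k$ most central nodes give a $2\sigma$-approximation.
Conversely, assuming the Small Set Expansion Hypothesis (SSEH) and $\mathrm{P}\neq\mathrm{NP}$, no polynomial-time algorithm has a constant ratio below $\sigma-1$.
For Group Attachment Centrality, where $\sigma$ is infinite, we give a randomized $O(\min\{k,\sqrt n\})$-approximation on $n$-node graphs.
Both exponents are optimal under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
The ratio drops to $2+\varepsilon$ if the group is required to have size $k$ only in expectation.
\end{abstract}

\section{Introduction}

Group centrality measures are needed because nodes interact.
Consider many clients, each linked to the same $k$ servers.
The loss of one server cuts off nobody, while the loss of all $k$ isolates every client.
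The \emph{top-$k$ rule}, which selects the $k$ nodes of highest individual centrality, may overlook such a group.

\citet{KS26} developed a theory that captures this effect for \emph{vitality indices}, which measure how much a graph invariant drops when a node is deleted.
They showed that each vitality index extends to exactly one group vitality index, and they singled out Group Degree and Group Attachment Centrality by axioms.
They also proved that, under mild assumptions, finding the best group of a given size is NP-hard.
This leaves open the question on which the use of these measures depends: how good a group can be found efficiently, and is it any better than what the top-$k$ rule finds?

We study this question for the vitality indices that satisfy four axioms: Anonymity, Isolated Node, Locality and Diminishing Returns.
The last one says that a new edge never harms its endpoints, and helps them no more in a denser graph.
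We call these measures \emph{polymatroid indices}.
Their group centrality need not be submodular or supermodular in the group, so the usual analysis of greedy algorithms does not apply.
The decisive parameter turns out to be the \emph{synergy} $\sigma$: the worst-case ratio between the centrality of a group and the sum of the centralities of its members.

\begin{itemize}
\item \emph{Optimality of the Top-$k$ Rule}:
For every polymatroid index, the top-$k$ rule is a $2\sigma$-approximation.
Under the Small Set Expansion Hypothesis (SSEH) and $\mathrm{P}\neq\mathrm{NP}$, no polynomial-time algorithm has a constant ratio below $\sigma-1$ (Theorem~\ref{thm:main}).
Thus, under these assumptions, \emph{if any polynomial-time algorithm has a constant ratio $\alpha$, then the top-$k$ rule has ratio $2\alpha+2$}.
This is our main result.

\item \emph{A Sharp Bound on Synergy}:
If an index is the Shapley value of a game given by a monotone submodular function of edges, then a group of size $k$ is worth at most $k$ times the sum of its members.
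For Attachment Centrality, the factor $k$ cannot be lowered (Theorem~\ref{thm:synergy}).

\item \emph{The Threshold for Attachment Centrality}:
For Group Attachment Centrality on $n$-node graphs, the top-$k$ rule has ratio $O(\min\{k,\sqrt n\})$.
Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $k^{1-\varepsilon}$ or $n^{1/2-\varepsilon}$ (Theorem~\ref{thm:attachment}).

\item \emph{Groups of Random Size}:
If the size has to equal $k$ only in expectation, then ratio $2$ is attainable for every polynomial-time computable polymatroid index.
A randomized algorithm attains $2+\varepsilon$ for Attachment Centrality (Theorem~\ref{thm:lottery}).
\end{itemize}

\paragraph{Related Work}
\citet{Skibski21} linked vitality indices to the Shapley value, and their group variants correspond to the Union Shapley value of \citet{KeS25}.
\citet{KeS26} later proposed a general framework for defining group measures.
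These works do not address approximate selection.
Group Degree Centrality leads to the Maximum $k$-Vertex Cover problem, which has well-known constant-factor approximations.
For Group Attachment Centrality, we know of no earlier approximation guarantee or inapproximability bound for selecting a group.

Approximability has been studied for other individual measures, such as group closeness \citep[see][]{STW26}.
Closest to Theorem~\ref{thm:attachment} is the work of \citet{BDG20} on a different group Shapley value in influence games.
They give an $O(k)$-approximation and rule out ratio $n^{o(1)}$ under Gap-ETH.
Their harmonic hitting-set objective resembles the expression in our Lemma~\ref{lem:bipartite}.

Closest to Theorem~\ref{thm:main} is a result of \citet{GL22}.
Under SSEH, a Boolean constraint satisfaction problem with a budget has a budget-independent approximation ratio exactly when the minimal accepting strings of its predicate have weight at most one.
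Their objective is a sum of constraints of fixed arity, and their ratios are determined up to factors that depend on the arity.
Our objective is a global graph invariant known only through axioms, and our bounds match up to an absolute constant.

The idea of turning one bad instance for a fixed algorithm into a hardness proof follows \citet{Raghavendra08}.
Synergy is the reciprocal of the submodularity ratio of \citet{DK11}, taken at the empty set.
Our invariants are real-valued relatives of symmetric matroids on graphs \citep{Kalai90,Garamvolgyi24}.
To analyze them, we condition on a large clique, an idea borrowed from the theory of exchangeable arrays \citep{Aldous81}.

\section{Preliminaries}

Graphs are finite and simple, with nodes taken from a fixed infinite set.
For $G=(V,E)$, we write $n=|V|$, and $K(G)$ for the set of components.
The number of edges in a spanning forest is $r(E)=|V|-|K(G)|$.
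For a set of nodes $T$, let $E[T]$ be the set of edges of $E$ inside $T$, and let $E-T$ be the set of edges of $E$ that do not touch $T$.
The set of all pairs of nodes from $T$, i.e., the clique on $T$, is $Q(T)$.
By $T_p$ we denote a random subset of $T$ that contains each node independently with probability $p$.

For a function $f$ on finite sets of edges, let $f(B\mid B')=f(B\cup B')-f(B')$.
Then
\begin{equation}\label{eq:symmetry}
f(B)-f(B\mid B')=f(B')-f(B'\mid B).
\end{equation}
If $f$ is monotone and submodular, then $f(B\mid B')$ is nonnegative, nonincreasing in $B'$, and monotone, submodular and subadditive in $B$.

\subsection{Vitality Indices}

A \emph{group vitality index} has the form $F_S(G)=f(G)-f(G-S)$ for some \emph{invariant function} $f$.
We write $F_v$ for $F_{\{v\}}$ and normalize $f$ to be $0$ on the graph with no nodes.
For any ordering of $V$,
\begin{equation}\label{eq:telescope}
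f(G)=\sum_{i=1}^n F_{v_i}(G-\{v_1,\dots,v_{i-1}\}).
\end{equation}

Let $g$ be a function on finite sets of edges with $g(\emptyset)=0$.
The index \emph{generated by $g$} assigns to each node its Shapley value in the game $T\mapsto g(E[T])$.
It is a vitality index, and its invariant function is the potential of the game \citep{HM89,Skibski21}:
\begin{equation}\label{eq:potential}
f(G)=\sum_{\emptyset\neq T\subseteq V}\frac{(|T|-1)!\,(n-|T|)!}{n!}\,g(E[T])=\int_0^1 \Ex\big[g(E[V_p])\big]\,\frac{dp}{p}.
\end{equation}
The second equality is the Beta integral, as in \citet{Owen72}.
\emph{Degree Centrality} is generated by $g(E)=2|E|$.
\emph{Attachment Centrality} $A$ \citep{SRMY19} is generated by $g=2r$, and we denote its invariant function by $f^A$.

In \emph{group selection} for $F$, we are given $G$ and $1\le k\le n$.
The goal is to find a group of size $k$ with the largest centrality, which we denote by $\OPT$.
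A rule or an algorithm has \emph{ratio} $\alpha\ge 1$ if it always returns a group $S$ of size $k$ with $F_S(G)\ge\OPT/\alpha$.
A randomized algorithm must do so with probability at least $2/3$.
The top-$k$ rule may break ties arbitrarily.

\subsection{Small Set Expansion}

Let $J$ be a regular edge-weighted graph with $N$ nodes.
A \emph{step} from a node moves to a neighbor chosen with probability proportional to the edge weight.
For a set of nodes $D$, let $\Phi(D)$ be the probability that a step from a uniformly random node of $D$ leaves $D$.
We use the hypothesis of \citet{RS10} in the equivalent form given by \citet{RST12}; see also \citet[Conjecture~8]{Manurangsi17}.

\begin{description}
\item[SSEH:] For every $\eta>0$ and every integer $M\ge1$ there is $\delta\in(0,1/M)$ for which it is NP-hard to distinguish the following two cases.
\emph{Yes}: some set $D$ of size $\delta N$ has $\Phi(D)\le\eta$.
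\emph{No}: every set $D$ with $\delta N/M\le|D|\le M\delta N$ has $\Phi(D)\ge1-\eta$.
\end{description}

\section{Polymatroid Indices}

In this section, we define our class of indices and their synergy.
The axioms concern single nodes only, and the first three are standard.

\begin{description}
\item[Anonymity:] Isomorphisms of graphs preserve the centralities of nodes.
\item[Isolated Node:] If $v$ has no edges in $G$, then $F_v(G)=0$.
\item[Locality:] If $C$ is the component of $v$ in $G$, then $F_v(G)=F_v(G[C])$.
\item[Diminishing Returns:] For all graphs $(V,E)$ and $(V,E')$ with $E\subseteq E'$ and every pair $e=\{u,v\}\notin E'$,
\[
F_v(V,E\cup\{e\})-F_v(V,E)\ \ge\ F_v(V,E'\cup\{e\})-F_v(V,E')\ \ge\ 0.
\]
\end{description}

A \emph{polymatroid index} is a group vitality index that satisfies all four axioms.

\begin{lemma}\label{lem:axioms}
A group vitality index is a polymatroid index if and only if its invariant function $f$ depends only on the set of edges, $f(\emptyset)=0$, and:
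\begin{itemize}
\item[(P1)] $f$ is invariant under renaming nodes;
\item[(P2)] $f(B\cup B')=f(B)+f(B')$ whenever no node is touched by both $B$ and $B'$;
\item[(P3)] $f$ is monotone and submodular.
\end{itemize}
\end{lemma}

\begin{proof}
Isolated Node says exactly that $f$ ignores isolated nodes, and then $f(\emptyset)=0$ by our normalization.
Anonymity and Locality imply (P1) and (P2) by Equation~\eqref{eq:telescope}.
The converses follow from $F_v(G)=f(G)-f(G-v)$.
Adding an edge $e$ at $v$ does not change $G-v$, so it changes $F_v$ by $f(\{e\}\mid E)$.
Hence Diminishing Returns is equivalent to (P3).
\end{proof}

If $g$ satisfies (P1)--(P3), then so does the integral in Equation~\eqref{eq:potential}.
Thus, Degree and Attachment Centrality are polymatroid indices.

\begin{definition}
Let $\sigma_k(F)$ be the least $\sigma\ge1$ such that $F_S(G)\le\sigma\sum_{v\in S}F_v(G)$ for all graphs $G$ and all groups with $|S|\le k$.
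If there is no such number, let $\sigma_k(F)=\infty$.
The \emph{synergy} of $F$ is $\sigma(F)=\sup_k\sigma_k(F)$.
\end{definition}

\begin{example}\label{ex:indices}
Each of the following invariant functions satisfies (P1)--(P3).
Below, $S$ is the side of size $d$ in the complete bipartite graph $K_{d,m}$.
\begin{itemize}
\item Let $f(G)=\sum_v\deg(v)^\beta$ with $0<\beta<1$.
A node of degree $j$ that loses $s$ neighbors loses at most $sj^{\beta-1}$ from its term, while a single neighbor costs it at least $\beta j^{\beta-1}$.
Hence $\sigma\le1/\beta$.
As $m\to\infty$, the ratio for $S$ tends to $d^{\beta-1}/(d^\beta-(d-1)^\beta)$.
Letting $d\to\infty$ gives $\sigma=1/\beta$.
Degree Centrality has synergy $1$, so every finite value occurs.
\item Let $f=r$.
Group selection then asks for $k$ nodes whose removal leaves the most components.
The graphs $K_{2,m}$ show that $\sigma_2=\infty$.
\item Let $f(G)=\ln\det(I+L_G)$, where $L_G$ is the Laplacian.
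This is the logarithm of the number of rooted spanning forests.
An edge with signed incidence vector $b$ adds $\ln(1+b^\top(I+L_G)^{-1}b)$, which gives (P3).
As $f(K_{d,m})/m\to\ln(1+d)$, we get $\sigma_d\ge\ln(1+d)$ and $\sigma=\infty$.
\hfill$\lrcorner$
\end{itemize}
\end{example}

A group can thus be worth far more than the sum of its members.
It is never worth much less.

\begin{lemma}\label{lem:half}
Every polymatroid index satisfies $F_S(G)\ge\frac12\sum_{v\in S}F_v(G)$.
\end{lemma}

\begin{proof}
Order $E$ so that the edges of $E-S$ come first.
Let $\mu(e)\ge0$ be the marginal value of $e$ given all earlier edges.
Then $F_S(G)$ is the sum of $\mu(e)$ over the edges that touch $S$.
Now add the edges of a node $v$ to $E-\{v\}$ in the same order.
When $e$ is added, all earlier edges are present, so $F_v(G)\le\sum_{e\ni v}\mu(e)$.
Summing over $v\in S$ counts each edge at most twice.
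\end{proof}

\section{Optimality of the Top-$k$ Rule}

We now show that synergy governs the approximability of group selection.

\begin{theorem}\label{thm:main}
Let $F$ be a polymatroid index.
\begin{itemize}
\item[(a)] If $\sigma_k(F)$ is finite, then the top-$k$ rule has ratio $2\sigma_k(F)\le2\sigma(F)$.
\item[(b)] Assume SSEH and $\mathrm{P}\neq\mathrm{NP}$.
Then no polynomial-time algorithm for group selection has a constant ratio $\alpha<\sigma(F)-1$.
\end{itemize}
\end{theorem}

For part (b), all we have is one graph $H$ with a group $S$ of high synergy.
We want to build a hard instance from many copies of $H$ that share the nodes of $S$.
The obstacle is that $f$ is a global invariant: the copies interact, and gluing them could destroy the synergy.
We handle this by passing to the extreme case, in which the shared nodes lie in an arbitrarily large clique.

\begin{definition}
For a finite set of nodes $X$, the invariant function \emph{anchored at $X$} is
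\[
f_X(B)=\lim_{|W|\to\infty}f\big(B\mid Q(X\cup W)\big),
\]
where $W$ is a finite set of \emph{fresh} nodes, i.e., nodes that lie outside $X$ and are not touched by $B$.
\end{definition}

By (P1), the expression depends on $W$ only through $|W|$.
By (P3), it is nonnegative and nonincreasing in $|W|$.
Hence the limit exists and equals the infimum.
Using the same fresh nodes for $B$ and $B'$, we get $f_X(B\mid B')=\lim f(B\mid B'\cup Q(X\cup W))$.
Consequently, for $X\subseteq Y$:
\begin{itemize}
\item[(A1)] $0\le f_Y(B\mid B')\le f_X(B\mid B')\le f(B\mid B'\cup Q(X))$;
\item[(A2)] $f_Y(B)=f_X(B)$ if $B$ touches no node of $Y\setminus X$, because these nodes are fresh;
\item[(A3)] $f_\emptyset=f$, by (P2).
\end{itemize}

The key fact is that anchoring a group costs no more than the \emph{individual} centralities of its members.

\begin{lemma}\label{lem:anchor}
For every polymatroid index, graph $H=(U,B)$ and group $S\subseteq U$,
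\[
f_S(B)\ \ge\ f(B)-\sum_{v\in S}F_v(H).
\]
\end{lemma}

\begin{proof}
We anchor the nodes one at a time.
By (A3), it suffices to prove that $f_{X\cup\{v\}}(B)\ge f_X(B)-F_v(H)$ for $v\in U$ and $X\subseteq U\setminus\{v\}$.

Take a finite set $W$ disjoint from $U$.
Put $X'=X\cup W$ and $Y'=(U\setminus\{v\})\cup W$, and let $Z$ be the star that joins $v$ to all of $X'$.
By (A2), $f_{X'}(B)=f_X(B)$ and $f_{X'}(Z)=f_{Y'}(Z)$.
Using Equation~\eqref{eq:symmetry} twice, together with (A1), we get
\begin{align*}
f_X(B)-f_{X'}(B\mid Z)&=f_{X'}(Z)-f_{X'}(Z\mid B)\\
&\le f_{Y'}(Z)-f_{Y'}(Z\mid B)\\
&=f_{Y'}(B)-f_{Y'}(B\mid Z)\ \le\ f(B\mid Q(Y')).
\end{align*}
The clique $Q(Y')$ contains $B-\{v\}$, so the last term is at most $f(B\mid B-\{v\})=F_v(H)$.
Moreover, $Z\cup Q(X')=Q(X\cup\{v\}\cup W)$, so (A1) gives
\[
f\big(B\mid Q(X\cup\{v\}\cup W)\big)\ \ge\ f_{X'}(B\mid Z)\ \ge\ f_X(B)-F_v(H).
\]
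Letting $|W|\to\infty$ completes the proof.
\end{proof}

Fix $H=(U,B)$ and $S\subseteq U$, and let $d=|S|$.
The \emph{anchored loss} of $T\subseteq S$ is
\[
\lambda(T)=f_S(B)-f_S(B-T).
\]
It is monotone in $T$, and $\lambda(\emptyset)=0$.
By (A2) and (A3), $f_S(B-S)=f(B-S)$.
Thus, (A1) and Lemma~\ref{lem:anchor} give
\begin{equation}\label{eq:survive}
\lambda(\{v\})\le F_v(H)\quad\text{for } v\in S,\qquad\qquad \lambda(S)\ge F_S(H)-\sum_{v\in S}F_v(H).
\end{equation}
In other words, anchoring lowers the synergy of $S$ by at most one.

Anchored losses describe what happens when many copies of $H$ are glued together.
Let $P$ be a finite set of \emph{hubs}.
A \emph{placement} is an injection $x\colon S\to P$.
Given integers $m_x\ge0$, the \emph{assembled graph} consists of the hubs and of $m_x$ copies of $H$ for each placement $x$.
In such a copy, each $v\in S$ is identified with $x(v)$, and all other nodes are private to the copy.
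Repeated edges between hubs are kept once.

\begin{lemma}\label{lem:glue}
For every $\varepsilon>0$ there is a constant $C=C(F,H,S,\varepsilon)$ such that every assembled graph $G$ and every group $R$ in $G$ satisfy
\[
\Big|F_R(G)-\sum_x m_x\,\lambda(x^{-1}(R))\Big|\ \le\ \varepsilon\sum_x m_x+C\big(|P|^d+|R|\big).
\]
\end{lemma}

Lemma~\ref{lem:glue} is proved in Appendix~\ref{app:glue}.

\begin{proof}[Proof of Theorem~\ref{thm:main} (sketch)]
Part (a) follows from Lemma~\ref{lem:half}.
For part (b), Equation~\eqref{eq:survive} provides $H$ and $S$ with $\lambda(S)>\alpha\sum_v\lambda(\{v\})$.
We place copies of $H$ along random stars of a Small Set Expansion instance.
In the Yes case, some group removes all of $S$ from almost every copy that it meets.
In the No case, few copies lose two or more nodes of $S$, whichever group is chosen.
Lemma~\ref{lem:glue} turns this into a gap of more than $\alpha$.
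Appendix~\ref{app:main} gives the full proof.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Assume SSEH and $\mathrm{P}\neq\mathrm{NP}$, and let $F$ be a polymatroid index.
If a polynomial-time algorithm has a constant ratio $\alpha$, then the top-$k$ rule has ratio $2\alpha+2$.
If node centralities are computable in polynomial time, then group selection has a polynomial-time constant-factor approximation if and only if $\sigma(F)<\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(b), ratio $\alpha$ implies $\sigma(F)\le\alpha+1$.
Both claims now follow from part (a).
\end{proof}

\begin{example}
Locality cannot be dropped.
The index with $f(E)=|E|+C\min\{|E|,1\}$, for a constant $C>0$, satisfies the other three axioms.
Take the tree formed by three paths of length two with a common endpoint.
The top-$3$ rule scores $5$, while the optimum is $6+C$.
Yet ratio $4$ is attainable for every $C$.
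If $|E|<C$, we search exhaustively among the non-isolated nodes.
Otherwise, the index is within a factor of two of Group Degree Centrality, and we take the $k$ nodes of highest degree.
\hfill$\lrcorner$
\end{example}

\section{Game-Theoretic Indices and Group Attachment Centrality}

When the synergy is infinite, its rate of growth matters.
The invariant function $r$ has infinite synergy already for pairs.
Passing to the Shapley value always brings the growth down to at most linear.

\begin{theorem}\label{thm:synergy}
Let $F$ be generated by a monotone submodular function $g$.
Then, for every graph $G$ and group $S$,
\[
F_S(G)\ \le\ |S|\sum_{v\in S}F_v(G).
\]
Moreover, Attachment Centrality has $\sigma_k(A)=k$ for every $k$.
\end{theorem}

The proof is in Appendix~\ref{app:synergy}.
Tightness rests on the following estimate, in which $\psi(j)=2j/(j+1)$.

\begin{lemma}\label{lem:bipartite}
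Let $G$ be a bipartite graph with sides $P$ and $V\setminus P$. Then
\[
0\ \le\ f^A(G)-\sum_{q\in V\setminus P}\psi(\deg(q))\ \le\ 2|P|.
\]
\end{lemma}

\begin{proof}
Let $c(T)$ count the nodes of $T\setminus P$ that have a neighbor in $T$.
Choosing one edge of $E[T]$ at each of them gives a forest.
On the other hand, $r(E[T])$ is at most the number of non-isolated nodes of $G[T]$.
Hence $c(T)\le r(E[T])\le c(T)+|T\cap P|$.
We have $\Ex[c(V_p)]=\sum_q p\,(1-(1-p)^{\deg(q)})$ and $\Ex|V_p\cap P|=p|P|$.
It remains to substitute these into Equation~\eqref{eq:potential}.
\end{proof}

These two facts let us determine the approximation exponents for Group Attachment Centrality.

\begin{theorem}\label{thm:attachment}
Consider group selection for Group Attachment Centrality, and fix $\varepsilon\in(0,1/2)$.
\begin{itemize}
\item[(a)] The top-$k$ rule has ratio $\min\{2k,\sqrt{8n}\}$.
A randomized polynomial-time algorithm attains this ratio up to a factor of $1+\varepsilon$.
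\item[(b)] Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
Then no randomized polynomial-time algorithm has ratio $k^{1-\varepsilon}$ or ratio $n^{1/2-\varepsilon}$, even on bipartite graphs.
\end{itemize}
\end{theorem}

\begin{proof}[Proof (sketch)]
Ratio $2k$ follows from Theorems~\ref{thm:main} and~\ref{thm:synergy}.
For large $k$, we use the facts that $\OPT\le2n$ and that each non-isolated node has centrality at least one.
For part (b), Lemma~\ref{lem:bipartite} shows that a node outside $P$ contributes little unless it loses almost all of its neighbors.
Cutting off many such nodes at once requires a large biclique in the bipartite complement.
Appendix~\ref{app:attachment} gives the full proof.
\end{proof}

\subsection{Groups of Random Size}

Both lower bounds depend on a rigid budget.
If the budget has to be met only on average, then synergy can be exploited efficiently.
The proof below uses threshold rounding of the Lov\'asz extension, as in \citet{IN09}; see \citet{CZ17} for related relaxed-budget guarantees in interdiction.
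The size of the resulting group need not be concentrated around $k$.

\begin{theorem}\label{thm:lottery}
Let $F$ be a polymatroid index whose node centralities are rational and computable in polynomial time.
Then one can compute in polynomial time a distribution over groups $S$ with $\Ex|S|=k$ and $\Ex[F_S(G)]\ge\OPT/2$.
For Attachment Centrality and any fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds such a distribution with $2+\varepsilon$ in place of $2$.
\end{theorem}

\begin{proof}
By Equation~\eqref{eq:telescope}, $f$ is computable in polynomial time.
The function $h(B)=f(E)-f(E\setminus B)$ on subsets of $E$ is monotone and supermodular, and $F_S(G)$ is its value on the set of edges that touch $S$.
The extension $\hat h(y)=\int_0^\infty h(\{e:y_e>t\})\,dt$ is positively homogeneous.
It is a minimum of linear functions, and the greedy algorithm finds a minimizing one at any point \citep{Lovasz83}.
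Hence the ellipsoid method \citep{GLS88} maximizes $\hat h(y)$ in polynomial time subject to
\[
z\in[0,1]^V,\qquad y\in[0,1]^E,\qquad \sum_v z_v=k,\qquad y_{\{u,v\}}\le z_u+z_v .
\]
The indicator vectors of the best group and of its edges are feasible, so the maximum is at least $\OPT$.
Take an optimal solution, draw $t$ uniformly from $[0,1)$, and let $S=\{v:z_v>t\}$.
Then $\Ex|S|=k$.
Every edge with $y_e/2>t$ touches $S$, so $\Ex[F_S(G)]\ge\hat h(y/2)\ge\OPT/2$.

The argument uses only that $f$ is monotone, submodular and computable on subsets of $E$.
For Attachment Centrality, we apply it to the estimate $\tilde f$ from Lemma~\ref{lem:sample} in Appendix~\ref{app:attachment}, with a sufficiently small error.
\end{proof}

\section{Conclusions}

We have studied how well the best group can be approximated under a vitality index.
For every polymatroid index, assuming SSEH and $\mathrm{P}\neq\mathrm{NP}$, any constant ratio attainable in polynomial time is attained, up to a factor of four, by ranking single nodes.
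Thus, in the worst case, the synergy that makes a group measure informative also makes it hard to optimize.
For Group Attachment Centrality, the same rule has the best possible exponents in $k$ and in $n$, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Three questions remain open.
First, for a general index of infinite synergy we rule out only constant ratios, and we do not know whether the top-$k$ rule is close to optimal as a function of $k$.
Second, it would be valuable to prove the lower bounds without SSEH.
Third, Flow Betweenness violates Diminishing Returns, so our classification does not cover it.

\begin{thebibliography}{99}\small

\bibitem[Aldous(1981)]{Aldous81}
D.~Aldous. Representations for partially exchangeable arrays of random variables. \emph{Journal of Multivariate Analysis}, 11, 1981.

\bibitem[Becker et~al.(2020)]{BDG20}
R.~Becker, G.~D'Angelo, and H.~Gilbert. Maximizing influence-based group Shapley centrality. arXiv:2003.07966, 2020.

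\bibitem[Berman and Schnitger(1992)]{BS92}
P.~Berman and G.~Schnitger. On the complexity of approximating the independent set problem. \emph{Information and Computation}, 96, 1992.

\bibitem[Chestnut and Zenklusen(2017)]{CZ17}
S.~Chestnut and R.~Zenklusen. Interdicting structured combinatorial optimization problems with $\{0,1\}$-objectives. \emph{Mathematics of Operations Research}, 42, 2017.

\bibitem[Das and Kempe(2011)]{DK11}
A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.

\bibitem[Garamv\"olgyi(2024)]{Garamvolgyi24}
D.~Garamv\"olgyi. Rigidity and reconstruction in matroids of highly connected graphs. arXiv:2410.23431, 2024.

\bibitem[Ghoshal and Lee(2022)]{GL22}
S.~Ghoshal and E.~Lee. A characterization of approximability for biased CSPs. arXiv:2201.04617, 2022.

\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
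M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hart and Mas-Colell(1989)]{HM89}
S.~Hart and A.~Mas-Colell. Potential, value, and consistency. \emph{Econometrica}, 57, 1989.

\bibitem[Iwata and Nagano(2009)]{IN09}
S.~Iwata and K.~Nagano. Submodular function minimization under covering constraints. In \emph{FOCS}, 2009.

\bibitem[Kalai(1990)]{Kalai90}
G.~Kalai. Symmetric matroids. \emph{Journal of Combinatorial Theory, Series B}, 50, 1990.

\bibitem[K\k{e}pczy\'nski and Skibski(2025)]{KeS25}
P.~K\k{e}pczy\'nski and O.~Skibski. Sequential elimination and Union Shapley value for group assessment in coalitional games. arXiv:2505.21122, 2025.

\bibitem[K\k{e}pczy\'nski and Skibski(2026)]{KeS26}
P.~K\k{e}pczy\'nski and O.~Skibski. A unified framework for extending centrality measures to groups. arXiv:2611.06754, 2026.

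\bibitem[Kucharczuk and Skibski(2026)]{KS26}
N.~Kucharczuk and O.~Skibski. Group vitality indices: Axioms and algorithms. arXiv:2605.09791, 2026.

\bibitem[Lov\'asz(1983)]{Lovasz83}
L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem[Manurangsi(2017)]{Manurangsi17}
P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

\bibitem[Owen(1972)]{Owen72}
G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18, 1972.

\bibitem[Raghavendra(2008)]{Raghavendra08}
P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.

\bibitem[Raghavendra and Steurer(2010)]{RS10}
P.~Raghavendra and D.~Steurer. Graph expansion and the Unique Games Conjecture. In \emph{STOC}, 2010.

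\bibitem[Raghavendra et~al.(2012)]{RST12}
P.~Raghavendra, D.~Steurer, and M.~Tulsiani. Reductions between expansion problems. In \emph{CCC}, 2012.

\bibitem[Schulz et~al.(2026)]{STW26}
C.~Schulz, J.~Ternes, and H.~Woydt. Advances in exact and approximate group closeness centrality maximization. arXiv:2603.25642, 2026.

\bibitem[Skibski(2021)]{Skibski21}
O.~Skibski. Vitality indices are equivalent to induced game-theoretic centralities. In \emph{IJCAI}, 2021.

\bibitem[Skibski et~al.(2019)]{SRMY19}
O.~Skibski, T.~Rahwan, T.~Michalak, and M.~Yokoo. Attachment centrality: Measure for connectivity in networks. \emph{Artificial Intelligence}, 274, 2019.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

\begin{proof}
Let $E$ be the edge set of $G$, and first assume that $R\subseteq P$.
A copy $c$ with placement $x$ contributes to $E-R$ a set of edges $B_c$, which is the image of $B-x^{-1}(R)$.
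The set $E-R$ is the union of the sets $B_c$.
We compare $f(E-R)$ with
\[
\Lambda(R)=\sum_x m_x\,f_S\big(B-x^{-1}(R)\big).
\]

\emph{Lower bound.}
Add the sets $B_c$ one by one.
Consider a copy $c$ with placement $x$, and let $W$ be the set of all nodes of $G$ outside this copy.
The edges added before $B_c$ avoid the private nodes of $c$, so they lie in $Q(x(S)\cup W)$.
The nodes of $W$ are fresh for $B_c$.
Hence the marginal value of $B_c$ is at least
\[
f\big(B_c\mid Q(x(S)\cup W)\big)\ \ge\ f_S\big(B-x^{-1}(R)\big).
\]
Summing over the copies gives $f(E-R)\ge\Lambda(R)$.

\emph{Upper bound.}
Choose $t$ such that $f(B-T\mid Q(S\cup W))\le f_S(B-T)+\varepsilon$ for all $T\subseteq S$, whenever $W$ consists of $t$ fresh nodes.
Let $C_0$ be the value of $f$ on a clique with $d+t$ nodes.
Take a set $W$ of $t$ nodes outside $G$, and let $Z=\bigcup_x Q(x(S)\cup W)$.
There are at most $|P|^d$ placements, so (P1) and (P3) give
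\[
f(E-R)\ \le\ f(Z)+\sum_c f(B_c\mid Z)\ \le\ C_0|P|^d+\Lambda(R)+\varepsilon\sum_x m_x .
\]

Thus, both $f(E)-\Lambda(\emptyset)$ and $f(E-R)-\Lambda(R)$ lie between $0$ and $C_0|P|^d+\varepsilon\sum_x m_x$.
Since $\Lambda(\emptyset)-\Lambda(R)=\sum_x m_x\lambda(x^{-1}(R))$, the lemma holds for $R\subseteq P$.

Finally, a private node has degree below $|U|$.
Adding it to $R$ leaves each $x^{-1}(R)$ unchanged, and it changes $F_R(G)$ by at most $|U|f(\{e\})$, where $e$ is any single edge.
We may therefore take $C=\max\{C_0,|U|f(\{e\})\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(a) Let $S$ be the group chosen by the top-$k$ rule, and let $S^*$ be an optimal group.
By Lemma~\ref{lem:half},
\[
\OPT\le\sigma_k(F)\sum_{v\in S^*}F_v(G)\le\sigma_k(F)\sum_{v\in S}F_v(G)\le2\sigma_k(F)\,F_S(G).
\]

(b) Suppose that a polynomial-time algorithm has a constant ratio $\alpha<\sigma(F)-1$.
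There are $H$ and $S$ with $F_S(H)>(\alpha+1)\sum_{v\in S}F_v(H)$.
By Equation~\eqref{eq:survive}, $\lambda(S)>\alpha\sum_{v\in S}\lambda(\{v\})\ge0$.
Rescale $f$ so that $\lambda(S)=1$, and put $s=\sum_{v\in S}\lambda(\{v\})$.
As $\alpha s<1$, there is a rational $\xi>0$ with
\begin{equation}\label{eq:xi}
1-3\xi>\alpha(s+3\xi).
\end{equation}
Recall that $d=|S|$, and set
\[
\theta=\frac{1}{\lceil 2d^3/\xi\rceil},\qquad M=d+\frac d\theta,\qquad \eta=\frac{\xi}{2d^2M}.
\]
Let $\delta$ be given by SSEH for $\eta$ and $M$.
All of these are constants.
Consider an instance $J$ with $N$ nodes.
We may assume that $N$ is large and that $\delta N$ is an integer.

\emph{Construction.}
Let $P=V(J)\times\{1,\dots,d\}$ and $k=\delta|P|$.
We define a random placement $x$ as follows.
Choose a uniformly random node $w$ of $J$, and let $w_1,\dots,w_d$ be the results of $d$ independent steps from $w$.
Choose a uniformly random bijection $\pi\colon S\to\{1,\dots,d\}$, and put
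\[
x(v)=(w_{\pi(v)},\pi(v)).
\]
Since $J$ is regular, each $x(v)$ is uniformly distributed on $P$.

Let $L=N^{d+1}$, and let $G$ be the assembled graph with $m_x=\lceil L\Pr[x]\rceil$.
There are $O(N^d)$ placements, so $G$ can be built in polynomial time, and rounding up adds $O(N^d)$ copies.
By Lemma~\ref{lem:glue} with $\varepsilon=\xi\delta$, every group $R$ of size $k$ satisfies
\begin{equation}\label{eq:value}
\Big|\frac{F_R(G)}{L}-\Ex\big[\lambda(x^{-1}(R))\big]\Big|\ \le\ \xi\delta+O(1/N)\ \le\ 2\xi\delta .
\end{equation}

We run the algorithm on $(G,k)$ and obtain a group $R$.
We then compute, in polynomial time,
\[
\kappa=\Pr\big[\,|x^{-1}(R)|\ge2\,\big],
\]
and answer Yes exactly when $\kappa>\xi\delta$.
This test does not evaluate $F$.

\emph{Yes case.}
Let $|D|=\delta N$ and $\Phi(D)\le\eta$.
The group $D\times\{1,\dots,d\}$ has size $k$.
It contains all of $x(S)$ with probability at least
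\[
\Pr[w\in D]-d\Pr[w\in D,\ w_1\notin D]\ \ge\ \delta(1-d\eta)\ \ge\ \delta(1-\xi).
\]
Hence $\OPT\ge L\delta(1-3\xi)$ by Equation~\eqref{eq:value}, and $F_R(G)>L\delta(s+3\xi)$ by Equation~\eqref{eq:xi}.
On the other hand, $\lambda(\emptyset)=0$ and $\lambda\le1$, so
\[
\Ex\big[\lambda(x^{-1}(R))\big]\ \le\ \sum_{v\in S}\lambda(\{v\})\Pr[x(v)\in R]+\kappa\ \le\ \delta s+\kappa .
\]
Thus $F_R(G)\le L(\delta s+\kappa+2\xi\delta)$.
Comparing the two bounds gives $\kappa>\xi\delta$.

\emph{No case.}
Let $D$ be the set of first coordinates of the hubs in $R$, so that $|D|\le d\delta N$.
Let $a(w)$ be the probability that a step from $w$ ends in $D$.
Then $\Ex[a(w)]\le d\delta$, and a union bound over pairs of steps gives $\kappa\le d^2\,\Ex[a(w)^2]$.

By Markov's inequality, the set $D'=\{w:a(w)>\theta\}$ has at most $d\delta N/\theta$ nodes.
So $D\cup D'$ is contained in a set $D''$ of exactly $M\delta N$ nodes, and $\Phi(D'')\ge1-\eta$.
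Therefore,
\[
\Ex[a(w)^2]\ \le\ \theta\,\Ex[a(w)]+\Pr[w\in D',\ w_1\in D]\ \le\ \theta d\delta+\Pr[w,w_1\in D'']\ \le\ \theta d\delta+\eta M\delta .
\]
By the choice of $\theta$ and $\eta$, we get $\kappa\le\xi\delta$.

The test is correct in both cases.
Under SSEH, this implies $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:synergy}}\label{app:synergy}

\begin{proof}
Let $k=|S|\ge1$ and $U=V\setminus S$.
Put $\Gamma(x,p)=\Ex[g(E[S_x\cup U_p])]$, where the two random sets are independent.
For $v\in S$ and $R\subseteq S\setminus\{v\}$, define
\[
u_R(x)=x^{|R|}(1-x)^{k-1-|R|},\qquad
m_{v,R}(p)=\Ex\big[g(E[R\cup U_p\cup\{v\}])-g(E[R\cup U_p])\big].
\]
Then $\partial_x\Gamma(x,p)=\sum_{v,R}u_R(x)\,m_{v,R}(p)$.
Equation~\eqref{eq:potential} gives
\begin{align*}
F_S(G)&=\int_0^1\frac{\Gamma(p,p)-\Gamma(0,p)}{p}\,dp=\sum_{v,R}\int_0^1\frac{m_{v,R}(p)}{p}\int_0^p u_R(x)\,dx\,dp,\\
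\sum_{v\in S}F_v(G)&=\sum_{v,R}\int_0^1 m_{v,R}(p)\,u_R(p)\,dp .
\end{align*}
We compare these sums term by term.
Fix $v$ and $R$, drop the subscripts, and let $j=|R|$.
We have to show that
\begin{equation}\label{eq:term}
\int_0^1\frac{m(p)}{p}\int_0^p u(x)\,dx\,dp\ \le\ k\int_0^1\frac{m(p)}{p}\;p\,u(p)\,dp .
\end{equation}

\emph{The function $m(p)/p$ is nonnegative and nonincreasing.}
Nonnegativity follows from the monotonicity of $g$.
Let $0<\theta\le1$, and obtain $U_{\theta p}$ by keeping each node of $U_p$ with probability $\theta$.
Condition on $T=R\cup U_p$, and let $T'=R\cup U_{\theta p}$.
Let $Z$ and $Z'$ be the sets of edges from $v$ to $T$ and to $T'$, respectively.
Order $Z$, and let $\mu(e)\ge0$ be the marginal value of $e$ under $g$, given $E[T]$ and the earlier edges of $Z$.
By submodularity,
\[
g(Z'\mid E[T'])\ \ge\ g(Z'\mid E[T])\ \ge\ \sum_{e\in Z'}\mu(e).
\]
Each edge of $Z$ belongs to $Z'$ with probability at least $\theta$, and $\sum_{e\in Z}\mu(e)=g(Z\mid E[T])$.
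Taking expectations gives $m(\theta p)\ge\theta\,m(p)$, as claimed.

\emph{Comparison on level sets.}
The superlevel sets of $m(p)/p$ are intervals that start at $0$.
It thus suffices to prove Equation~\eqref{eq:term} with $m(p)/p$ replaced by the indicator of $(0,t)$, for $0<t\le1$.
The left side then becomes $\int_0^t(t-x)u(x)\,dx$, and the inequality reads
\begin{equation}\label{eq:level}
\int_0^t\big(t-(k+1)x\big)\,u(x)\,dx\ \le\ 0 .
\end{equation}
Write the integrand as $\omega(x)\rho(x)$, where
\[
\omega(x)=\big(t-(k+1)x\big)(t-x)^{k-1},\qquad
\rho(x)=\Big(\frac{x}{t-x}\Big)^{j}\Big(\frac{1-x}{t-x}\Big)^{k-1-j}.
\]
The function $\omega$ is the derivative of $x(t-x)^k$, so its integral over $(0,t)$ is zero.
It is positive before $x_0=t/(k+1)$ and negative after it.
The function $\rho$ is nondecreasing on $(0,t)$, because $t\le1$.
Hence $\omega(x)\rho(x)\le\omega(x)\rho(x_0)$ throughout $(0,t)$, which proves Equation~\eqref{eq:level}.

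\emph{Tightness.}
Let $S$ be the side of size $k$ in $K_{k,m}$.
By Lemma~\ref{lem:bipartite},
\[
A_S(K_{k,m})=\frac{2mk}{k+1}+O(k),\qquad A_v(K_{k,m})=\frac{2m}{k(k+1)}+O(k)\quad\text{for }v\in S.
\]
The ratio $A_S/\sum_{v\in S}A_v$ tends to $k$ as $m\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:attachment}}\label{app:attachment}

\citet{KS26} estimate the centrality of a given group from random permutations.
We need a variant that estimates the invariant function itself.

\begin{lemma}\label{lem:sample}
Given $G=(V,E)$ and $\varepsilon\in(0,1)$, one can construct in randomized time polynomial in $n$ and $1/\varepsilon$ a monotone submodular function $\tilde f$ on subsets of $E$, with rational values computable in polynomial time.
With probability at least $2/3$, all groups $S$ satisfy
\[
\big|\tilde f(E)-\tilde f(E-S)-A_S(G)\big|\le\varepsilon A_S(G).
\]
Moreover, $f^A(G)\le2n$, and $A_v(G)\ge1$ for every non-isolated node $v$.
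\end{lemma}

\begin{proof}
In a random permutation, a non-isolated node comes after a fixed neighbor with probability $1/2$.
Its marginal contribution is then at least $2$, so $A_v(G)\ge1$.

For a permutation $\pi$ with prefixes $T_1,\dots,T_n$, and for $B\subseteq E$, let $f^\pi(B)=\sum_{i=1}^n 2r(B[T_i])/i$.
This function is monotone and submodular, with values in $[0,2n]$.
By Equation~\eqref{eq:potential}, its mean over $\pi$ is $f^A(B)$, so $f^A(G)\le2n$.

Let $\tilde f$ be the average of $O(n^3/\varepsilon^2)$ independent samples $f^\pi$.
By Hoeffding's inequality and a union bound, with probability at least $2/3$ the error is at most $\varepsilon$ for all $2^n$ groups.
If $S$ contains a non-isolated node, then $A_S(G)\ge1$.
Otherwise, the error is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attachment}(a)]
Theorems~\ref{thm:main}(a) and~\ref{thm:synergy} give ratio $2k$.
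If at most $k$ nodes are non-isolated, then the top-$k$ rule takes all of them and is optimal.
Otherwise, its group has centrality at least $k/2$ by Lemmas~\ref{lem:half} and~\ref{lem:sample}, while $\OPT\le2n$.
So the ratio is at most $\min\{2k,4n/k\}\le\sqrt{8n}$.

The randomized algorithm ranks the nodes by the estimates from Lemma~\ref{lem:sample}, with error $\varepsilon'=\varepsilon/3$.
Non-isolated nodes still precede isolated ones.
The sum of the true centralities of the selected nodes falls by a factor of at most $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$, so the same analysis applies.
\end{proof}

For part (b), we use the following known result.

\begin{lemma}[{\citealp[Lemma~9]{Manurangsi17}}]\label{lem:biclique}
Assume SSEH.
For every $\delta>0$, given a bipartite graph with $\nu$ nodes on each side, it is NP-hard to distinguish the following two cases.
\emph{Yes}: the graph contains $K_{(1/2-\delta)\nu,(1/2-\delta)\nu}$.
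\emph{No}: it does not contain $K_{\delta\nu,\delta\nu}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:attachment}(b)]
Fix an integer $c>5/\varepsilon$.
Take an instance from Lemma~\ref{lem:biclique} with $\delta=2^{-c}$ and $\nu$ large, and set
\[
N=\nu^{c+1},\qquad \ell=\lceil\log_2\nu\rceil,\qquad a=N/\nu^2,\qquad b=6\nu .
\]

\emph{Amplification.}
This step is the standard randomized graph product \citep{BS92,Manurangsi17}; we include it to fix the parameters.
From each side, sample $N$ independent uniform $\ell$-tuples of nodes.
The samples are the nodes of a bipartite graph $J$ with sides $X$ and $Y$.
Two samples are adjacent if every entry of one is adjacent to every entry of the other.

In the Yes case, the expected number of samples that lie inside a given side of the biclique is at least $3^{-\ell}N\ge2a$.
By the Chernoff bound, $J$ contains $K_{a,a}$ with probability $1-o(1)$.

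In the No case, fix a set of fewer than $\delta\nu$ nodes on one side.
The expected number of samples inside it is at most $\delta^\ell N\le\nu$.
It therefore contains $b$ or more samples with probability at most $(e/6)^{6\nu}\le2^{-6\nu}$.
There are at most $2^{\nu+1}$ such sets, so with probability $1-o(1)$ none of them contains $b$ samples.
The entries of a biclique of $J$ form a biclique of the original graph.
Hence, with probability $1-o(1)$, $J$ contains no $K_{b,b}$.

\emph{Construction.}
The graph $G$ has hubs $P=X\cup\{z\}$, where $z$ is a new node.
For each $y\in Y$, it has $N$ \emph{clients}.
Each of them is adjacent to $z$ and to the nodes of $X$ that are \emph{not} adjacent to $y$ in $J$.
Thus $G$ is bipartite, and $n=N^2+N+1$.
Let $k=N+1-a$.
For a group $S$, define
\[
\Psi(S)=\sum_{\text{clients }q}\big(\psi(\deg_G(q))-\psi(\deg_{G-S}(q))\big),
\]
where a removed client has degree $0$ in $G-S$.
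Each term is nonnegative and at most $2/(\deg_{G-S}(q)+1)$.
Lemma~\ref{lem:bipartite}, applied to $G$ and to $G-S$, gives
\begin{equation}\label{eq:proxy}
|A_S(G)-\Psi(S)|\le2(N+1).
\end{equation}

\emph{Yes case.}
Let $X_0\subseteq X$ and $Y_0\subseteq Y$ be the sides of a copy of $K_{a,a}$.
The group $S=P\setminus X_0$ has size $k$, and it isolates all $aN$ clients of $Y_0$.
Each of them had degree at least one, so $\Psi(S)\ge aN$.
Hence $\OPT=\Omega(N^2/\nu^2)$.

\emph{No case.}
Take any group $S$ of size $k$, and let $W=X\setminus S$.
Then $|W|\ge a-1\ge2b$.
Call $y\in Y$ \emph{exposed} if it has fewer than $|W|/(2b)$ non-neighbors in $W$, in the graph $J$.
Any $b$ exposed nodes would have at least $|W|/2\ge b$ common neighbors.
So fewer than $b$ nodes are exposed.

Every remaining client of a node that is not exposed has degree at least $(a-1)/(2b)$ in $G-S$.
Counting separately the removed clients, the clients of exposed nodes and all others, we get
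\begin{equation}\label{eq:no}
\Psi(S)\ \le\ 2k+2bN+\frac{4bN^2}{a-1}\ =\ O(N\nu^3).
\end{equation}

\emph{Conclusion.}
Both $k^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$ are $O(N^{1-\varepsilon})$, which is $o(N/\nu^5)$ by the choice of $c$.
Consider an algorithm with either ratio.
In the Yes case, by Equation~\eqref{eq:proxy}, with probability at least $2/3-o(1)$ it returns a group that violates Equation~\eqref{eq:no}.
In the No case, with probability $1-o(1)$ no such group exists.
As $\Psi$ is computable in polynomial time, we can distinguish the two cases with bounded error.
Under SSEH, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
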